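# Correlation Clustering with a Time Budget: An $\ell_{1/3}$ Law

Claude

*Autonomous unpublished manuscript*

## Abstract

An instance of correlation clustering labels every pair of $n$ objects as similar or dissimilar, and asks for a partition whose number of disagreements is close to the minimum $\mathrm{OPT}$. We study how the excess over $\mathrm{OPT}$ depends on the running time. We give an algorithm that runs in time $2^{O(t)}\mathrm{poly}(n)$ and has excess $O\big(\sqrt{\|y\|_{1/3}/t}\big)$, where $y$ lists the disagreements of each object in any reference clustering. In particular, it finds a $(1+\delta)$-approximation in time $2^{O(n^2/(\delta^2\mathrm{OPT}))}\mathrm{poly}(n)$, with no bound on the number of clusters. From $Q$ random similarity queries, it achieves excess $O\big(\sqrt{\mathrm{OPT}\,n^3/Q}+n^3/Q\big)$ in time $2^{O(Q/n)}\mathrm{poly}(n)$. Conversely, we give a linear-size reduction from Gap-3SAT. Under the randomized Satisfiability Hypothesis, it shows that the exponent $t$ is optimal up to a factor $t^{o(1)}$ at every level of $\mathrm{OPT}$ between order $n$ and order $n^2$.

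## 1 Introduction

In Correlation Clustering (CC) [5], each pair from a set $V$ of $n$ nodes carries a sign. A partition of $V$ pays one unit for each positive pair it separates and each negative pair it keeps together. The number of clusters is free, and the least possible cost is $\mathrm{OPT}$.

Bressan, Cesa-Bianchi, Paudice and Vitale [8] asked how close to $\mathrm{OPT}$ a learner can get from $Q$ signs. They gave a fast algorithm with cost $3\,\mathrm{OPT}+O(n^3/Q)$, and an exponential-time algorithm with cost $\mathrm{OPT}+O(n^{5/2}/\sqrt Q)$. The second bound is now known to be the best possible worst-case use of $Q$ queries [17]. The second algorithm, however, must minimize disagreements over all partitions, and CC is APX-hard [9]. This leaves open how much computation it takes to reach the accuracy that the queries allow.

Approximation schemes for dense problems give excess $\widetilde O(n^2/\sqrt t)$ in time $2^{O(t)}\mathrm{poly}(n)$ [22, 26]. That bound ignores how noisy the input is, while the inputs worth clustering have $\mathrm{OPT}\ll n^2$. We ask for the right bound at every level of noise.

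### 1.1 Our Contributions

For a clustering $\mathcal C$, let $y_{\mathcal C}(v)$ be the number of disagreements involving $v$. Our bounds are governed by
$$\Lambda=\min_{\mathcal C}\|y_{\mathcal C}\|_{1/3},\qquad\text{where}\quad \|y\|_{1/3}=\Big(\sum_v y(v)^{1/3}\Big)^3 .$$
By Hölder's inequality, $\Lambda\le 2n^2\,\mathrm{OPT}$. The table compares our results with earlier ones. Exponential running times omit $\mathrm{poly}(n)$ factors, and $\zeta>0$ is any constant.

| Running time | Queries | Cost minus $\mathrm{OPT}$ | Reference |
|---|---|---|---|
| $O(Q)$ | $Q$ | $2\,\mathrm{OPT}+O(n^3/Q)$ | [7, 8, 15] |
| Exponential in $n$ | $Q$ | $O(n^{5/2}/\sqrt Q)$ | [8] |
| $2^{O(t)}$ | $n\,\mathrm{poly}(t)$ | $\widetilde O(n^2/\sqrt t)$ | [22, 26] |
| $2^{O(t)}$ | All | $O(\sqrt{\Lambda/t})$, hence $O(n\sqrt{\mathrm{OPT}/t})$ | Theorem 1 |
| $2^{O(Q/n)}$ | $Q$ | $O(\sqrt{\mathrm{OPT}\,n^3/Q}+n^3/Q)$ | Theorem 2 |
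| Unrestricted | $Q$ | $\Omega(n^{5/2}/\sqrt Q)$ | [17] |
| $2^{O(t^{1-\zeta})}$ | All | $\Omega(n\sqrt{M/t})$ on inputs with $\mathrm{OPT}\le M$ | Theorem 4 |

The last row is conditional. It holds for $n^2/M\le t\le n/C$, where $C$ is a constant.

Our main contribution is the algorithm of Theorem 1. It gives a polynomial-time approximation scheme for CC when $\mathrm{OPT}=\Omega(n^2/\log n)$, and a scheme running in time $2^{o(n)}$ when $\mathrm{OPT}=\omega(n)$. The dense schemes need $\mathrm{OPT}\gg n^{3/2}$ for the latter.

The bound also adapts to how the noise is spread. Suppose an optimal clustering has $n^{3/4}$ nodes with $\Theta(n^{3/4})$ disagreements each, and $O(1)$ disagreements at every other node. Then $\mathrm{OPT}=\Theta(n^{3/2})$ and $\Lambda=O(n^3)$, so a $(1+\delta)$-approximation takes time $2^{O(1/\delta^2)}\mathrm{poly}(n)$.

Theorem 2 runs the algorithm from a random sample of pairs. Up to constants in the additive terms, its guarantee is at least as good as each cost bound tabulated in [8]. Its time is exponential only in the number of queries per node.

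Theorems 3 and 4 give the matching hardness result. They apply to uniform noise of any density, and more generally to noise with several levels.

## 2 Related work

The polynomial-time approximation ratio for CC has fallen from $3$ [1] to $1.3865+\varepsilon$ [16]; see also [27]. With at most $k$ clusters there is an approximation scheme for fixed $k$ [18], and an exact algorithm with exponent $O(\sqrt{k\,\mathrm{OPT}})$ [13].

Guessing the solution on a sample and then linearizing the objective goes back to Arora, Karger and Karpinski [2]. The closest antecedent of Theorem 1 is the work of Fotakis, Lampis and Paschos [14]. They obtain a $(1-\delta)$-approximation for Max-Cut with average degree $D=n^{\Omega(1)}$ in time $2^{O(n\ln n/(D\delta^3))}$, and a conditional lower bound for constant $\delta$. In CC the number of labels is unbounded, and the relevant parameter is the noise rather than the degree. Our new ingredients are a sampling rate proportional to the cube root of the cluster size, and the use of short random walks to guess the samples without logarithmic losses.

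We borrow three further ideas.

- Freezing near-cliques into *atoms* comes from preclustering [4, 5, 10].
- Replacing a sparse sample by a complete instance with similar cuts is the de-sparsification of Assadi, Khanna and Putterman [3]. To avoid a logarithm we prove a relative form of Grothendieck's inequality by the classical power-series argument. Guédon and Vershynin [20] used the usual form for a similar purpose.
- Our reduction uses a random embedding of $\ell_2$ into $\ell_1$ [12]. Such embeddings have been used to prove hardness of matrix norms [6].

Yaroslavtsev [26] proved a conditional lower bound of $2^{\Omega(1/\sqrt\varepsilon)}$ for Max-Cut with additive error $\varepsilon n^2$.

**Preliminaries and notation.** The signs are $\sigma(u,v)\in\{-1,+1\}$, and $G=(V,E)$ is the graph of positive pairs. We write $N[v]$ for the set of neighbors of $v$ together with $v$ itself, and $d(v)=|N[v]|$. If $C$ is the cluster of $v$, then $y_{\mathcal C}(v)=|N[v]\oplus C|$, where $\oplus$ is symmetric difference. The cost of $\mathcal C$ is $\Delta_{\mathcal C}=|E|-\mathrm{val}(\mathcal C)$, where $\mathrm{val}(\mathcal C)$ is the sum of $\sigma$ over the pairs inside clusters.

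Splitting a cluster $C$ of an optimal clustering cannot reduce the cost. Therefore
$$|E(T,C\setminus T)|\ge \tfrac12|T|\,|C\setminus T|\ \text{ for all }T\subseteq C,\qquad |N[v]\cap C|>\tfrac12|C|\ \text{ for all }v\in C. \tag{1}$$

The main text gives statements and proof sketches. Complete proofs are in the appendix. We have not tried to make the constants practical.

## 3 The WCC algorithm

The algorithm WCC (Walk Correlation Clustering) uses two subroutines. The first recovers the clean part of the input.

**Definition 1.** A nonempty set $K$ is *tight* if $|N[v]\oplus K|\le|K|/20$ for all $v\in K$. For each node $u$ let
$$K_u=\{v:|N[v]\oplus N[u]|\le \tfrac{3}{200}d(u)\}.$$
The *atoms* are obtained by taking the tight sets among the $K_u$ and merging those that intersect. The set of nodes in no atom is $F$, and $H=\sum_{v\in F}d(v)^{1/3}$.

**Lemma 1.** *In every optimal clustering, each atom $K$ lies inside a cluster $C$ that meets no other atom and has $|C\setminus K|\le|K|/10$. Moreover, $H^3=O(\Lambda)$.*

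The second subroutine places the nodes of $F$. Take a set of *labels*, consisting of the atoms and some further symbols. An *assignment* is a $0/1$ matrix $x=(x_{va})$ that gives each $v\in F$ at most one label $a$. It defines a clustering as follows. Nodes with the same label form a cluster, which includes the atom if the label is an atom. Unlabeled nodes of $F$ are singletons.

Let $\Delta(x)$ be the cost of this clustering. Let $A_{vw}=\mathbb I\{w\in N[v]\}$ for $v,w\in F$. A *hint* $h$ is a guess for the matrix $Ax$, and we measure its error in the norm $\|h\|=\sum_{v\in F}\max_a|h_{va}|$.

**Lemma 2.** *Given labels and a hint $h$, one can deterministically find in polynomial time a clustering of cost at most $\min_x\big(\Delta(x)+2\|Ax-h\|\big)+1$.*

WCC draws hints at random. One step of a walk moves from $v$ to a uniform element of $N[v]$. Let $\mu_u$ be the law of the endpoint of a walk from $u$ whose length is $2$ or $3$ with equal probability. All draws below are independent.

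---

**Algorithm 1.** WCC with time parameter $t\ge1$

1. Compute the atoms, $F$ and $H$. If $H\le t$, solve the instance exactly by dynamic programming over subsets of $F$, and return.
2. Set $\tau=(H/t)^{3/4}$ and $p(s)=s^{1/3}/\tau^{4/3}$.
3. Repeat $\lceil 20e^{1220t}\rceil$ times:
   - (a) Make every atom a label. For each $u\in F$ and each $s\in\{\tau,2\tau,4\tau,\dots\}$ with $s\le2d(u)$, add the *root label* $(u,s)$ with probability $1/(2s)$.
   - (b) For each root label $a=(u,s)$, set $p_a=p(s)$ and draw $Z_a(w)\sim\mathrm{Poisson}\big(s\,p(s)\,\mu_u(w)\big)$ for all $w\in F$.
   - (c) For each atom $a=K$ with $|K|\ge\tau$, set $p_a=p(|K|)$ and draw $Z_a(w)\sim\mathrm{Poisson}\big(p(d(w))\,|N[w]\cap K|/d(w)\big)$ for all $w\in F$.
   - (d) Set $h_{va}=p_a^{-1}\sum_{w\in N[v]\cap F}Z_a(w)$. For atoms smaller than $\tau$, set $h_{va}=0$.
   - (e) Compute a clustering from $h$ using Lemma 2.
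4. Return the cheapest clustering found.

---

**Theorem 1.** *For every labeling $\sigma$ and every $t\ge1$, WCC runs in time $2^{O(t)}\mathrm{poly}(n)$. With probability at least $0.99$ its output satisfies*
$$\Delta_{\mathcal C}\le\mathrm{OPT}+8\sqrt{H^3/t}\le\mathrm{OPT}+O\big(\sqrt{\Lambda/t}\big)\le\mathrm{OPT}+O\big(n\sqrt{\mathrm{OPT}/t}\big).$$

Both $H$ and a constant-factor estimate of $\mathrm{OPT}$ are computable in polynomial time. Hence $t$ can be set to meet any prescribed additive or relative error.

**Proof sketch.** Imagine an ideal experiment that knows an optimal clustering and samples the nodes of each cluster of size $s$ at rate $p(s)$. With this rate, the third moment of the error in $h_{va}$ is $O(\tau^2)$ times the number of neighbors of $v$ in cluster $a$, whatever the value of $s$. Summing over $a$, the largest error at $v$ is $O(\tau^{2/3}d(v)^{1/3})$ in expectation. So the ideal hint has error $O(\tau^{2/3}H)$, and it uses $O(t)$ samples.

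Naming each sample would cost $\log n$ bits. However, (1) makes optimal clusters so well connected that a short walk from one member reaches any other with good probability. It follows that the relative entropy between the ideal experiment and one trial of WCC is $O(t)$. One trial therefore succeeds with probability $e^{-O(t)}$.

## 4 A fully additive scheme from random queries

We now restrict the learner to a uniform random sample of pairs, as in [8, Section 5].

**Theorem 2.** *Let $n\le Q\le n^2$ and $t\ge1$, and put $R=n^3/Q+n^2/t$. There is a non-adaptive algorithm that makes at most $Q$ queries, runs in time $2^{O(t)}\mathrm{poly}(n)$, and with probability at least $0.9$ outputs a clustering with*
$$\Delta_{\mathcal C}\le\mathrm{OPT}+O\big(\sqrt{R\cdot\mathrm{OPT}}+R\big).$$

For $t=Q/n$ this has the familiar form of a first-order bound for empirical risk minimization. The new part is the running time.

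In the worst case the excess is
$$O\big(n^{5/2}/\sqrt Q+n^2/\sqrt t\big).$$
The first term is necessary, because excess $\varepsilon n^2$ requires $\Omega(n/\varepsilon^2)$ queries for $\omega(\sqrt{\log n/n})\le\varepsilon<10^{-3}$ [17]. The second is necessary in the sense of Theorem 4. Thus, in the worst case, a learner with time $2^{O(t)}\mathrm{poly}(n)$ gains essentially nothing from more than $t$ queries per node.

**Proof sketch.** The sample preserves, with small relative error, the number of positive pairs cut by every clustering. We show that it does the same for every point of the semidefinite relaxation. Convex programming then finds a complete instance that is consistent with the sample, and we run WCC on that instance.

## 5 Lower bounds

By [11, 24], there are constants $\gamma>0$ and $r$ such that 3SAT with $m$ clauses reduces in polynomial time to the following problem with at most $m\,\mathrm{polylog}(m)$ clauses.

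> *Gap-3SAT.* Given a 3-CNF formula in which each variable occurs in at most $r$ clauses, decide whether it is satisfiable or *far*. Far means that every assignment violates at least a $\gamma$ fraction of the clauses.

Let $C$ be a sufficiently large constant.

**Definition 2.** A vector $y$ with $n$ entries is a *$t$-admissible profile with $J$ levels* if it consists of $n_j$ entries equal to $D_j$, for $j=1,\dots,J$, where $n_j\ge Ct$ and $n_j/t\le D_j\le n_j$.

Conditions of this kind are needed. An instance with $O(t)$ nodes can be solved exactly in time $2^{O(t)}$. An instance with $n$ nodes and degrees at most $D\ll n/t$ has $\mathrm{OPT}\ll n^{3/2}\sqrt{D/t}$, so a constant-factor approximation already beats the bound below.

**Theorem 3.** *There are a constant $c>0$ and a randomized $\mathrm{poly}(n)$-time algorithm with the following property. Its input is a Gap-3SAT formula with $t\ge C$ clauses and a $t$-admissible profile $y$ with $J$ levels. Its output is a number $\theta$ and a graph in which each node $v$ has at most $y(v)$ neighbors. With probability at least $0.9$:*

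- *if the formula is satisfiable, then $\mathrm{OPT}\le\theta$;*
- *if the formula is far, then $\mathrm{OPT}>\theta+c\sqrt{\|y\|_{1/3}/(Jt)}$.*

The reduction is unconditional. To derive a time bound we assume only the randomized form of the *Satisfiability Hypothesis* (SH) [25, 23]. It states that for no $\zeta>0$ can 3SAT with $m$ clauses be solved with bounded error in time $2^{O(m^{1-\zeta})}$.

**Theorem 4.** *Assume SH and fix $\zeta\in(0,1)$. For each large $t$, let $y_t$ be a $t$-admissible profile with $J_t$ levels and $n\le2^{t^{1-\zeta}}$ entries, computable in time $\mathrm{poly}(n)$. Then no algorithm running in time $2^{O(t^{1-\zeta})}$ finds with probability $2/3$, on all graphs with degrees bounded by $y_t$, a clustering of cost at most*
$$\mathrm{OPT}+c\sqrt{\|y_t\|_{1/3}/(J_t\,t)}.$$

On these graphs the singleton clustering shows $\Lambda\le\|y_t\|_{1/3}$. So the error matches Theorem 1 up to a factor $O(\sqrt{J_t})$.

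With one level $D=M/n$ we have $\mathrm{OPT}\le M$, and the bound becomes $\Omega(n\sqrt{M/t})$. Up to the factor $t^{o(1)}$ in the exponent, the best excess on inputs with $\mathrm{OPT}\le M$, for $Cn\le M\le n^2$, therefore has three phases:

- it stays at $\Theta(M)$ until $t\approx n^2/M$;
- it decays as $n\sqrt{M/t}$ until $t\approx n$;
- it is zero from then on.

**Proof sketch.** We turn the formula into the task of maximizing a sum of Euclidean norms of vectors in $[-1,1]^q$. Each vector is represented by one cluster, and nodes encode the solution by choosing among clusters. The cluster's norm is measured by $O(q)$ *probes*, each of which joins the cluster exactly when a random linear form is positive. This keeps the instance size linear and gives a relative gap of order $1/\sqrt q$. Varying $q$ covers every density.

# APPENDIX

## A Probability bounds

We use the following standard facts.

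**(P1)** *Bernstein's inequality.* If $S$ is a sum of independent variables in $[0,a]$ and $\mathbb ES=\mu$, then $\mathbb P\big(|S-\mu|>\sqrt{2a\mu x}+ax\big)\le2e^{-x}$.

**(P2)** If $Z\sim\mathrm{Poisson}(\mu)$, then $\mathbb E|Z-\mu|^3\le\mu\sqrt{1+3\mu}$. This follows by Cauchy–Schwarz from the second and fourth central moments, $\mu$ and $\mu+3\mu^2$.

**(P3)** The relative entropy between independent Poisson variables with means $(\alpha_w)$ and with means $(\beta_w)$ is $\sum_w\big(\alpha_w\ln(\alpha_w/\beta_w)-\alpha_w+\beta_w\big)$.

**(P4)** If $P^*(\mathcal E)\ge\frac12$, then $P(\mathcal E)\ge\frac14e^{-2\,\mathrm{KL}(P^*\|P)}$. Indeed, data processing gives $\mathrm{KL}(P^*\|P)\ge P^*(\mathcal E)\ln(1/P(\mathcal E))-\ln2$.

**(P5)** *Mean central limit theorem* [19]. Let $X_j$ be independent and centered with total variance $s^2>0$. Let $g$ be standard normal and $\phi$ be 1-Lipschitz. Then $\big|\mathbb E\phi(\sum_jX_j)-\mathbb E\phi(sg)\big|\le\sum_j\mathbb E|X_j|^3/s^2$.

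## B Supplementary Material for Section 3

### B.1 Proof of Lemma 1

**Atoms respect optimal clusterings.** Let $K$ be tight, and write $k=|K|$ and $\beta=1/20$. Let $C_1,\dots,C_j$ be the clusters of an optimal clustering that meet $K$. Put $K_i=K\cap C_i$, with $K_1$ the largest. At most $\beta k|K_i|$ edges join $K_i$ to $C_i\setminus K$, so (1) gives $|C_i\setminus K|\le2\beta k$.

Making $K$ a cluster of its own changes the value by at least
$$\tfrac12k\,(k-|K_1|-2\beta k)-\beta k^2 .$$
This cannot be positive, so $|K_1|\ge(1-4\beta)k$.

If $j\ge2$, then $|C_2|\le6\beta k$. Moving a node of $K_2$ to $C_1$ would change the value by at least
$$|K_1|-2\beta k-|C_1\setminus K|-|C_2|\ge(1-14\beta)k>0 .$$
Hence $K\subseteq C_1$ and $|C_1\setminus K|\le k/10$.

In particular, a tight set fills more than half of its cluster. So two tight sets intersect if and only if they lie in the same cluster. This proves the first claim.

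**Bounding $H$.** Fix any clustering, with disagreement vector $y$, and let $\eta=1/200$. Consider a cluster $C$ of size $s$. Call $v\in C$ *good* if $y(v)\le\eta s$, and *bad* otherwise. A bad node has $d(v)\le s+y(v)\le201\,y(v)$. It remains to account for the good nodes.

Suppose $C$ has more than $\eta s$ bad nodes. Then $\sum_{v\in C}y(v)^{1/3}\ge(\eta s)^{4/3}$, while the good nodes contribute at most $s(2s)^{1/3}$ to $H$.

Otherwise, we show that the good nodes contribute nothing. Let $u$ be good, so that $(1-\eta)s\le d(u)\le(1+\eta)s$. Every good $v$ has $|N[v]\oplus N[u]|\le2\eta s\le3\eta\,d(u)$, and so lies in $K_u$.

Every $v\in K_u$ has $|N[v]\oplus C|\le5\eta s$. A node of $K_u\setminus C$ therefore has at least $s/2$ good neighbors in $C$. At most $\eta s^2$ edges leave $C$ from good nodes, so $|K_u\setminus C|\le2\eta s$. Thus $|K_u\oplus C|\le3\eta s$, and for all $v\in K_u$,
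$$|N[v]\oplus K_u|\le8\eta s\le|K_u|/20 .$$
So $K_u$ is tight, and no good node of $C$ lies in $F$.

Summing over clusters gives $H=O\big(\sum_vy(v)^{1/3}\big)$. ∎

### B.2 Proof of Lemma 2

Let $x_a$ be the column of label $a$. The value of an assignment is
$$f(x)=f_0(x)+\sum_a\sum_{\{u,v\}\subseteq F}\sigma(u,v)\,x_{ua}x_{va},$$
where the affine function $f_0$ accounts for pairs with an endpoint in an atom.

Extend $f$ by this formula to the polytope $\{x\ge0:\sum_ax_{va}\le1\text{ for all }v\}$. It is affine in each row of $x$. So any point of the polytope can be rounded, row by row, to an assignment without decreasing $f$.

Since $\sigma(u,v)=2A_{uv}-1$ and $A_{vv}=1$, we have $f(x)=g(x)+\langle x,Ax\rangle$, where
$$g(x)=f_0(x)-\tfrac12\sum_a\big((\mathbf 1^\top x_a)^2+\|x_a\|_2^2\big)$$
is concave. Define the concave function
$$f_h(x)=g(x)+\langle x,h\rangle-\|Ax-h\|.$$
On the polytope, $|\langle x,Ax-h\rangle|\le\|Ax-h\|$. Hence
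$$f(x)-2\|Ax-h\|\le f_h(x)\le f(x).$$
Maximize $f_h$ within additive error $1$ by convex programming, and round the result. ∎

### B.3 Short walks in optimal clusters

**Lemma 3.** *Let $C$ be a cluster of an optimal clustering. Write $c=|C|$, $H_C=\sum_{v\in C}d(v)^{1/3}$ and $\ell=(100H_C/c)^3$. Call $v\in C$ light if $d(v)\le\ell$. Then at least $0.99c$ nodes of $C$ are light, and*
$$\mu_u(w)\ge\frac{c^2}{50\,\ell^3}\qquad\text{for every light }u\in C\text{ and every }w\in C.$$

*Proof.* The first claim is Markov's inequality. By (1) we have $\ell\ge c$, and both $P=N[u]\cap C$ and $P'=N[w]\cap C$ have more than $c/2$ nodes.

Suppose $|P\cap P'|\ge c/10$. Then $P\cap P'$ contains at least $0.09c$ light nodes. A two-step walk from $u$ ends at $w$ with probability at least $0.09c/\ell^2\ge c^2/(25\ell^3)$.

Otherwise $|P|<0.6c$ and $|C\setminus(P\cup P')|<0.1c$. By (1), at least $0.2c|P|$ edges join $P$ to $C\setminus P$. At least $0.1c|P|\ge c^2/20$ of these end in $P'$. At most $c^2/100$ of them have an endpoint that is not light. So a three-step walk ends at $w$ with probability at least $c^2/(25\ell^3)$.

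Each length is chosen with probability $1/2$, which gives the claim. ∎

### B.4 Proof of Theorem 1

If $H\le t$, then $|F|\le t$. By Lemma 1, an optimal clustering gives each atom a subset of $F$ and partitions the rest of $F$. Dynamic programming finds the best such clustering in time $3^{|F|}\mathrm{poly}(n)$.

So assume $H>t$. Then $\tau>1$ and
$$\sum_{v\in F}p(d(v))=H/\tau^{4/3}=t. \tag{2}$$

Fix an optimal clustering. Call a cluster $C\subseteq F$ *large* if $|C|\ge\tau$, and *small* otherwise. For a large $C$, let $s_C\in\{\tau,2\tau,\dots\}$ satisfy $s_C\le|C|<2s_C$.

Let $P$ be the law of the root labels and the counts $Z$ in one trial of WCC. Let $P^*$ be the following ideal law on the same space.

- For each large $C$, pick a uniform light node $u\in C$ and create the root label $a=(u,s_C)$. This label is allowed, since $s_C\le2d(u)$ by (1). Put $W_a=C$. There are no other root labels.
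- For each atom $a=K$ with cluster $C$, put $W_a=C\setminus K$.
- For every root label and every atom of size at least $\tau$, draw $Z_a(w)\sim\mathrm{Poisson}(p_a)$ for $w\in W_a$, and set $Z_a(w)=0$ elsewhere.

**The ideal trial succeeds.** Let $x$ give label $a$ to the nodes of $W_a$. This is the optimal clustering with its small clusters broken into singletons. Breaking a small cluster $C$ costs at most $|C|/2$ per node $v$, and
$$|C|/2\le\min\{\tau,d(v)\}\le\tau^{2/3}d(v)^{1/3}.$$
Hence $\Delta(x)\le\mathrm{OPT}+\tau^{2/3}H$.

Fix $v\in F$ and let $m_a=(Ax)_{va}=|N[v]\cap W_a|$. Consider a label with $p_a=p(s)$ and $s\ge\tau$. Then $p_ah_{va}\sim\mathrm{Poisson}(p_am_a)$, with $m_a\le2s$ and $p_as=(s/\tau)^{4/3}\ge1$. By (P2),
$$\mathbb E|h_{va}-m_a|^3\le\frac{p_am_a\sqrt{7p_as}}{p_a^3}=\sqrt7\,\tau^2m_a .$$
For an atom smaller than $\tau$ we have $|h_{va}-m_a|^3=m_a^3\le\tau^2m_a$.

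Since $\sum_am_a\le d(v)$, Jensen's inequality gives
$$\mathbb E\max_a|h_{va}-m_a|\le\big(3\tau^2d(v)\big)^{1/3}.$$
Thus $\mathbb E\|Ax-h\|\le\frac32\tau^{2/3}H$.

Let $\mathcal E$ be the event that step (e) outputs a clustering of cost at most
$$\mathrm{OPT}+8\tau^{2/3}H=\mathrm{OPT}+8\sqrt{H^3/t}.$$
Markov's inequality and Lemma 2 give $P^*(\mathcal E)\ge\frac12$.

We now bound $\mathrm{KL}(P^*\|P)$ by the chain rule, in three parts.

**Root labels.** A node $u$ can be a root only if $2d(u)\ge\tau$. In that case its probabilities in step (a) sum to at most $1/\tau\le2p(d(u))$. By (2), all these probabilities sum to at most $2t$. Each of them is at most $\frac12$.

So an ideal set of root labels has probability at least $e^{-4t}\prod_C(2s_C)^{-1}$ under $P$. Under $P^*$ it has probability at most $\prod_C(2/s_C)$. A large cluster has $H_C\ge\tau^{4/3}/2$, so there are at most $2t$ large clusters. This part contributes at most $4t+2t\ln4\le7t$.

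**Counts of root labels.** Consider a large $C$ with label $(u,s)$, and use the notation of Lemma 3. The total mean of the counts is $c\,p(s)$ under $P^*$, and at most $s\,p(s)\le c\,p(s)$ under $P$. We use the inequality $\ln(100z^3)\le6z^{1/3}$. By (P3) and Lemma 3, the contribution of $C$ is at most
$$p(s)\sum_{w\in C}\ln\frac1{s\,\mu_u(w)}\le c\,p(c)\ln\frac{100\,\ell^3}{c^3}\le6c\,p(c)\Big(\frac\ell c\Big)^{1/3}=\frac{600H_C}{\tau^{4/3}}.$$
The sum over $C$ is at most $600t$.

**Counts of atoms.** Atoms are disjoint, so by (2) the means in step (c) sum to at most $t$.

Let $K$ be an atom of size $s\ge\tau$, and let $w\in W_K$. By (1) and Lemma 1, $|N[w]\cap K|\ge s/3$. The ratio of the ideal mean of $Z_K(w)$ to its actual mean is therefore at most $3z^{2/3}$, where $z=d(w)/s$. Moreover,
$$p(s)\ln(3z^{2/3})\le2p(s)z^{1/3}=2p(d(w)).$$
By (P3) and (2), this part contributes at most $3t$.

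**Conclusion.** We have $\mathrm{KL}(P^*\|P)\le610t$, so (P4) gives $P(\mathcal E)\ge\frac14e^{-1220t}$. All trials fail with probability at most $e^{-5}<0.007$.

Each trial takes polynomial time. Since $t<H\le n^{4/3}$, polynomially many bits of precision suffice for the draws. The last two inequalities of the theorem follow from Lemma 1 and $\Lambda\le2n^2\,\mathrm{OPT}$. ∎

## C Supplementary Material for Section 4

Let $\mathcal X$ be the set of positive semidefinite $n\times n$ matrices with unit diagonal. For a vector $M$ indexed by pairs, write
$$|M|=\sum_{\{u,v\}}M_{uv},\qquad L_M(X)=\sum_{\{u,v\}}M_{uv}(1-X_{uv}).$$
We identify a graph with the indicator vector of its edges. The same-cluster matrix $X_{\mathcal C}$ of a clustering lies in $\mathcal X$, and
$$\Delta_{\mathcal C}=2L_G(X_{\mathcal C})+\sum_{C\in\mathcal C}\binom{|C|}2-|G|,\qquad L_G(X_{\mathcal C})\le\Delta_{\mathcal C}. \tag{3}$$

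### C.1 A relative Grothendieck inequality

**Lemma 4.** *Let $\widehat M$ have independent entries in $[0,a]$ and mean $M$, and put $B=an$. With probability at least $1-2(3/e^2)^n$, for all $X\in\mathcal X$ and all $\delta\in(0,1]$,*
$$|L_{\widehat M}(X)-L_M(X)|\le\delta L_M(X)+1200B/\delta .$$

*Proof.* Let $D=\widehat M-M$. For disjoint $S,T\subseteq V$, let $M(S,T)$ be the total weight between them. Apply (P1) with $x=2n$ to each of the $3^n$ choices of $(S,T)$. With the stated probability,
$$|D(S,T)|\le\delta M(S,T)+3B/\delta\qquad\text{for all }S,T\text{ and }\delta\in(0,1].$$

Let $z\in[-1,1]^V$. Then $(z_u-z_v)^2$ is the area of the set of $(s,s')\in[-1,1]^2$ for which $\{u,v\}$ joins $\{z\le\min(s,s')\}$ to $\{z>\max(s,s')\}$. Integrating the last inequality gives
$$\Big|\sum D_{uv}(z_u-z_v)^2\Big|\le\delta\sum M_{uv}(z_u-z_v)^2+12B/\delta. \tag{4}$$

Fix $\delta$, and put $\Psi(X)=\delta L_M(X)+12B/\delta$. Given $X\in\mathcal X$, let $g$ be a centered Gaussian vector with covariance $X/2$, and let
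$$Y_{uv}=\mathbb E\cos(g_u-g_v)=e^{-(1-X_{uv})/2}.$$
Apply (4) to $z=\cos g$ and to $z=\sin g$, average the two, and take expectations. This gives $|L_D(Y)|\le\Psi(Y)\le\Psi(X)$.

Now $Y=\sum_{j\ge0}\pi_jX^{\circ j}$, where $\pi_j=e^{-1/2}2^{-j}/j!$ and $X^{\circ j}$ is the entrywise power. We have $L_D(X^{\circ0})=0$. For $j\ge1$, the Schur product theorem gives $X^{\circ j}\in\mathcal X$. Also $\Psi(X^{\circ j})\le j\Psi(X)$, because $1-x^j\le j(1-x)$ on $[-1,1]$.

Let $K=\max_{X\in\mathcal X}|L_D(X)|/\Psi(X)$. Isolating the term $j=1$ at a maximizer gives
$$\pi_1K\le1+K\sum_{j\ge2}j\pi_j=1+K\big(\tfrac12-\pi_1\big).$$
Since $\pi_1>0.3$, we get $K\le10$. Replacing $\delta$ by $\delta/10$ finishes the proof. ∎

### C.2 Proof of Theorem 2

Let $B=n^3/Q\ge n$. We may assume that $n$ exceeds a large constant, since otherwise every clustering meets the bound.

**Sampling.** Select each pair independently with probability $Q/n^2$, and query the selected pairs. If more than $Q$ are selected, give up instead; this has probability at most $2/Q$. Let $\widehat G$ equal $n^2/Q$ on the positive pairs found, and zero elsewhere.

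**Completing the sample.** Look for $M$ with entries in $[0,1]$ such that $\big||M|-|\widehat G|\big|\le10B$ and
$$|L_{\widehat G}(X)-L_M(X)|\le\delta L_M(X)+1200B/\delta$$
for all $X\in\mathcal X$ and all powers of two $\delta\in[1/n,1/2]$. By Chebyshev's inequality and Lemma 4, $M=G$ is feasible with probability at least $0.98$.

Each constraint is a pair of linear inequalities in $M$. A nearly most violated one can be found by semidefinite programming. So the ellipsoid method finds, in polynomial time, an $M$ that violates no constraint by more than $B$.

Draw a graph $G'$ with independent edge probabilities $M$. With probability at least $0.98$, we have $\big||G'|-|M|\big|\le10n$ and Lemma 4 holds for $G'$ with $a=1$.

**Comparing $G'$ with $G$.** As $\delta\le1/2$, the constraints give $L_M(X)\le3L_G(X)+O(B/\delta)$. Chaining the three comparisons yields
$$|L_{G'}(X)-L_G(X)|=O(\delta L_G(X)+B/\delta),\qquad\big||G'|-|G|\big|=O(B).$$
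Let primes denote costs in $G'$. By (3) and the best choice of $\delta$, every clustering satisfies
$$|\Delta'_{\mathcal C}-\Delta_{\mathcal C}|=O\big(\sqrt{B\Delta_{\mathcal C}}+B\big). \tag{5}$$
In particular, $\mathrm{OPT}'\le\mathrm{OPT}+O(\sqrt{B\cdot\mathrm{OPT}}+B)=O(\mathrm{OPT}+B)$.

Run WCC on $G'$. By Theorem 1, its output has
$$\Delta'_{\mathcal C}\le\mathrm{OPT}'+O\big(n\sqrt{\mathrm{OPT}'/t}\big)\le\mathrm{OPT}+O\big(\sqrt{R\cdot\mathrm{OPT}}+R\big).$$
Inequality (5) first gives $\Delta_{\mathcal C}=O(\Delta'_{\mathcal C}+B)=O(\mathrm{OPT}+R)$. Substituting this back into (5) gives the claimed bound. The failure probabilities sum to less than $0.1$. ∎

## D Supplementary Material for Section 5

### D.1 Proof of Theorem 3

We first treat one level, with $n\ge Ct$ nodes and degree bound $D\in[n/t,n]$. The constants are chosen in this order: integers $\kappa,q_0$ large, then $c_1$ small, then $C$ large. Put $q=\max\{q_0,\lfloor Dt/n\rfloor\}$, so that
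$$Dt/(2n)\le q\le q_0Dt/n,\qquad q\le t.$$

**Step 1: a sum of norms.** Create one element for each clause $\chi$ and one for each variable $x$. Create two more, $(\chi,x,0)$ and $(\chi,x,1)$, for each occurrence of $x$ in $\chi$. For each value $\beta\in\{0,1\}$, and for each satisfying assignment $\alpha$ of the variables of $\chi$, define the sets
$$T_{x,\beta}=\{x\}\cup\{(\chi,x,\beta):\chi\ni x\},\qquad T_{\chi,\alpha}=\{\chi\}\cup\{(\chi,x,1-\alpha(x)):x\in\chi\}.$$
There are between $t$ and $13t$ sets. Each has size at most $L=r+4$, and each element lies in at most $8$ sets.

Greedily color the sets with $8L$ colors so that sets of the same color are disjoint. Pad each color class to a multiple of $q$ with singleton sets on fresh elements. Cut the classes into *groups* of exactly $q$ disjoint sets. The number $k$ of groups satisfies $t\le kq\le(13+8L)t$.

An *allocation* sends each element to a set containing it. Let $z_T\in[-1,1]$ be twice the fraction of the elements of $T$ that are sent to $T$, minus one. Call $T$ *split* if $|z_T|<1$; in that case $z_T^2\le1-2/L$. Let $z_a\in[-1,1]^q$ collect the coordinates of group $a$, and let
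$$Z=\max_{\text{allocations}}\ \sum_a\|z_a\|_2 .$$

If the formula is satisfiable, the sets that agree with a satisfying assignment, together with the padding, partition the elements. So some allocation has no split set, and $Z=k\sqrt q$.

Suppose the formula is far, and take any allocation. Say $x$ is sent to $T_{x,\beta(x)}$ and $\chi$ is sent to $T_{\chi,\alpha}$. If neither $T_{\chi,\alpha}$ nor any $T_{x,\beta(x)}$ with $x\in\chi$ is split, then these sets receive all their elements, and so are disjoint. This forces $\alpha(x)=\beta(x)$ for all $x\in\chi$, so $\beta$ satisfies $\chi$.

Each split set accounts for at most $r$ violated clauses, so at least $\gamma t/r$ sets are split. Put $\xi=\gamma/(rL(13+8L))$. Then $\sum_Tz_T^2\le(1-2\xi)kq$, and Cauchy–Schwarz gives $Z\le(1-\xi)k\sqrt q$.

**Step 2: measuring a norm.** Draw $m=\kappa q$ independent uniform vectors $g_i\in\{-1,+1\}^q$. Let
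$$\Phi(z)=\sum_{i=1}^m\max\{\langle g_i,z\rangle,0\},\qquad e_1=\sup_{z\in[-1,1]^q}\Big|\Phi(z)-\frac{m\|z\|_2}{\sqrt{2\pi}}\Big|.$$
By (P5), $\mathbb E\Phi(z)$ is within $m$ of $m\|z\|_2/\sqrt{2\pi}$. Symmetrization and contraction [21, Lemma 6.3 and Theorem 4.12] give
$$\mathbb E\sup_z|\Phi(z)-\mathbb E\Phi(z)|\le4\,\mathbb E\Big\|\sum_ig_i\Big\|_1\le4q\sqrt m .$$
Therefore
$$\mathbb Ee_1\le m\sqrt q\,\big(4/\sqrt\kappa+1/\sqrt{q_0}\big). \tag{6}$$

**Step 3: a weighted instance.** Let $S=(L+\kappa)q$ and $b=\lfloor c_1n/t\rfloor$. Create the following blocks of nodes:

- for each group, an *anchor* of $10Sb$ nodes, and $m$ *probes* of $b$ nodes each;
- for each element, a block of $b$ nodes.

Probes and elements are called *units*. A unit *belongs* to group $a$ if it is a probe of $a$ or an element of a set of $a$. At most $S$ units belong to a group, and a unit belongs to at most $8$ groups. In each group, index the coordinates of $g_i$ by the sets of that group.

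Pairs of nodes get the following weights $w\in[-1,1]$.

| Pair | Weight |
|---|---|
| Within a block | $+1$ |
| Anchor of $a$ and an element belonging to $a$ | $+1$ |
| Anchor of $a$ and probe $i$ of $a$ | $-\frac1{20S}\sum_{T\in a}g_{i,T}$ |
| Probe $i$ of $a$ and an element of a set $T\in a$ | $g_{i,T}/\lvert T\rvert$ |
| Any other two units belonging to a common group | $0$ |
| All remaining pairs | $-1$ |

There are at most $11Sbk$ nodes, and each has weight above $-1$ to at most $88Sb$ others. For small $c_1$, these two numbers are at most $n$ and $D$ respectively. For large $C$, we have $b\ge c_1n/(2t)$. Pad to $n$ nodes with nodes whose weights are all $-1$. These are singletons in any optimal clustering.

Let $\mathrm{val}_w$ be the total weight inside clusters. Let $V_0$ be the number of pairs inside blocks, plus $10Sb^2$ times the number of elements. We claim that
$$\max_{\mathcal C}\mathrm{val}_w(\mathcal C)=V_0+\frac{b^2}2\max_{\text{allocations}}\sum_a\Phi(z_a). \tag{7}$$

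Start from an optimal clustering. Pick an independent uniform representative in each block, and move the whole block to its representative's cluster. The expected value between blocks is unchanged, and the value inside blocks becomes maximal. So some optimal clustering keeps every block whole.

In that clustering, measuring gains in multiples of $b^2$, the following hold.

1. No cluster has two anchors. Otherwise, removing one gains at least $(10S)^2-10S\cdot S>0$.
2. The cluster of an anchor contains only units belonging to its group. Isolating any other unit gains at least $10S-8S>0$.
3. Every element is in the cluster of an anchor. Otherwise, by item 2, moving it to the anchor of one of its groups gains at least $10S-S-8S>0$.

The sets of a group are disjoint, so the positions of the elements define an allocation. If probe $i$ of $a$ is in the cluster of its anchor, its total weight to the other blocks there is $b^2\langle g_i,z_a\rangle/2$. The remaining clusters contain only probes, and distinct probes have nonpositive weights. This proves "$\le$" in (7).

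Equality is attained by taking a best allocation, placing each probe with its anchor when $\langle g_i,z_a\rangle>0$, and isolating the probe otherwise.

**Step 4: from weights to signs.** Set $\sigma(u,v)=+1$ independently with probability $(1+w_{uv})/2$. All degrees are at most $D$. Let
$$e_2=\max_{x\in\{-1,+1\}^V}\Big|\sum_{\{u,v\}}(\sigma(u,v)-w_{uv})x_ux_v\Big|.$$
Each of the $2^n$ sums has at most $nD/2$ random terms, which are independent, centered, and have range of length $2$. The sub-Gaussian maximal inequality gives $\mathbb Ee_2\le2n\sqrt D$.

Given a clustering, assign an independent random sign to each cluster. Then $\mathbb E\,x_ux_v$ is the same-cluster indicator. Hence $|\mathrm{val}(\mathcal C)-\mathrm{val}_w(\mathcal C)|\le e_2$ for all $\mathcal C$.

Put
$$U=\frac{b^2mk\sqrt q}{2\sqrt{2\pi}},\qquad\Gamma=\xi U,\qquad\theta_0=|E|-V_0-U,\qquad e=\frac{b^2k\,e_1}2+e_2 .$$
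By Step 1 and (7):

- if the formula is satisfiable, then $\mathrm{OPT}\le\theta_0+e$;
- if the formula is far, then $\mathrm{OPT}\ge\theta_0+\Gamma-e$.

The bounds on $b$, $kq$ and $q$ give $\Gamma\ge c_2\,n^{3/2}\sqrt{D/t}$, where $c_2>0$ does not depend on $C$. By (6), large $\kappa$ and $q_0$ make the first term of $e$ have mean at most $\Gamma/200$. Since $n\ge Ct$, large $C$ does the same for the second term. Thus $\mathbb Ee\le\Gamma/100$.

**Step 5: several levels.** Encode the same formula at each level, and take the disjoint union of the graphs. Then $\mathrm{OPT}$ is the sum of the optima of the levels. Let $\Gamma$, $\theta_0$ and $e$ now denote sums over the levels.

By Markov's inequality, $e\le\Gamma/4$ with probability at least $0.96$. Take $\theta=\theta_0+\Gamma/4$. Then $\mathrm{OPT}\le\theta$ in the satisfiable case, and $\mathrm{OPT}\ge\theta+\Gamma/2$ in the far case. Finally, by convexity,
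$$\Gamma\ge\frac{c_2}{\sqrt t}\sum_{j=1}^J\big(n_jD_j^{1/3}\big)^{3/2}\ge c_2\sqrt{\frac{\|y\|_{1/3}}{Jt}}.$$
The theorem follows with $c=c_2/3$. ∎

### D.2 Proof of Theorem 4

Suppose such an algorithm exists. Reduce a 3SAT formula with $m$ clauses to Gap-3SAT with $t\le m\,\mathrm{polylog}(m)$ clauses. If $t$ is below a fixed constant, decide it by brute force.

Otherwise, apply Theorem 3 with the profile $y_t$, and run the algorithm on the resulting graph. Accept if the returned clustering has cost at most $\theta+c\sqrt{\|y_t\|_{1/3}/(J_t\,t)}$.

A satisfiable formula is accepted with probability at least $0.6$, and an unsatisfiable one with probability at most $0.1$. The total time is
$$\mathrm{poly}(m)+\mathrm{poly}(n)+2^{O(t^{1-\zeta})}\le2^{O(m^{1-\zeta/2})},$$
which contradicts SH. ∎
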